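# A Path-Following Trust-Region Decomposition Algorithm with an $O(1/k^2)$ Rate for Nonsmooth Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition algorithm is presented for separable convex programs whose objective is neither smooth nor strongly convex. The fast gradient method of Tran Dinh, Necoara and Diehl minimizes the dual function, smoothed with a barrier parameter $t$, at the local rate $O(\bar c_A^2R^2/(tk^2))$. Here $\bar c_A$ measures the coupling matrix and $R$ bounds the distance to a dual solution. The new algorithm has the global rate $O(d\,\bar c_AR/k^2)$ for every $t\ge0$, where $d$ is the largest rank of a block of the coupling matrix. For the original problem, the number of iterations therefore drops from order $1/\varepsilon$ to order $\sqrt{d/\varepsilon}$. An average component solves only $\mathrm{poly}(d)$ subproblems during the whole run, up to logarithmic factors. The result holds over any compact convex set of multipliers, and in this generality we prove that it is optimal in both $k$ and $d$ up to one logarithm.

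## 1 Introduction

Resource allocation, network control and stochastic programming lead to convex programs in which $N$ small components are tied together by $m$ linear constraints. In a decomposition method, the components solve their own subproblems in parallel and a coordinator combines the answers. The number of these coordination rounds is a basic measure of efficiency.

The available methods fall into two groups. The first has bounds without explicit dependence on $m$ and $N$. Smoothing techniques [12, 16, 18] need $O(1/\varepsilon)$ rounds, which is optimal for first-order methods on general bilinear saddle-point problems [17]. Tran Dinh, Necoara and Diehl smooth the dual function by self-concordant barriers. Their main result [19, Theorem 2] is the estimate

$$
g(y^k;t)-g^*(t)\le\frac{4\bar c_A^2\,\|y^0-y^*(t)\|^2}{t\,(k+1)^2},\tag{1}
$$

stated for starting points with $\|\nabla g(y^0;t)\|\le3\bar c_A/4$. Since $t$ must decrease with $\varepsilon$, this again gives $O(1/\varepsilon)$ rounds.

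Smaller exponents are known for related measures of cost. Karmarkar, O'Carroll and Sidford [8] solve composite bilinear games with $O(\varepsilon^{-2/3})$ matrix-vector products under a Frobenius-norm bound, and they treat other Schatten norms too. In their model the objective is explicit and the matrix is hidden, which is the reverse of our situation. The stochastic method of [5] solves $O(\varepsilon^{-2}+N\varepsilon^{-2/3})$ subproblems in total for an averaged objective.

The second group converges linearly, at a speed that depends on the size of the problem. Up to logarithms, cutting-plane methods [21] take $m$ rounds, and path-following Newton methods [13, 20] take $\sqrt\nu$ rounds, where $\nu\ge N$ is the total barrier parameter. The work closest to ours is that of Dong, Jiang, Lee, Padmanabhan and Ye [4]. They minimize a sum of $N$ nonsmooth functions of $d$ variables each with $O(Nd\ln(Nd/\varepsilon))$ subgradient calls, made one after another.

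This paper shows that a low block dimension alone yields the accelerated rate. For $d=1$ this is not surprising, because each component can be replaced by a piecewise linear function. In dimension $d$, however, uniform approximation with $k$ pieces only gives the error $k^{-2/d}$ [6]. We instead keep every component near its own central path. A trust region restricts its price in some directions and its allocation in the others. The resulting disagreement with the coordinator is recorded and then removed gradually.

*Contribution.* The results are the following.

- (a) We replace the right-hand side of (1) by $O(d\,\bar c_AR/k^2)$. This holds for all $t\ge0$, with no condition on the initial gradient (Theorem 1 and Corollary 1).
- (b) We recover primal points whose objective error and infeasibility are also $O(1/k^2)$.
- (c) We bound the total number of subproblems by $N\,\mathrm{poly}(d,\ln(Nk))$ for a randomized implementation. For fixed $d$, a deterministic implementation solves $O(N\ln k)$ of them (Theorem 2).
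- (d) We prove a lower bound that matches Theorem 1 up to a factor $\ln k$ (Theorem 3).

These gains have a price. The coordinator solves a conic quadratic program where [19] takes a gradient step, and it needs the bound $R$. Each component solves the subproblem of [19] at multipliers of its own choice. The absolute constant is very large. The improvement concerns small $t$ and $d\ll k$, and our total number of calls depends on $d$ less favourably than that of [4].

Several tools are borrowed. Our smoothing is the entropic barrier of [1], applied to an epigraph; this barrier is also used in [4]. Gradual removal of residuals comes from infeasible interior-point methods [9], and lazy updating with approximate centrality comes from robust ones [2]. To our knowledge, the two-sided trust region and the estimate in Lemma 5 are new.

*Outline.* Section 2 states the problem and Section 3 studies the smoothing. Section 4 presents and analyzes the algorithm. Section 5 contains the lower bound.

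*Notation and terminology.* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\xi\|_H:=(\xi^TH\xi)^{1/2}$ for $H\succ0$. Self-concordance is meant with the standard constant 2. Constants in $O(\cdot)$ are absolute unless $d$ is declared fixed. Subproblems and master problems are solved exactly.

## 2 Separable convex programs and their dual decomposition

We consider the problem

$$
\phi^*:=\max\Big\{\phi(x):=\sum_{i=1}^N\phi_i(x_i)\ :\ \sum_{i=1}^N(A_ix_i-b_i)=0,\ \ x_i\in X_i\Big\},\tag{SepCP}
$$

where $A_i\in\mathbb R^{m\times n_i}$. We write $A:=[A_1,\dots,A_N]$ and $b:=\sum_ib_i$, and we fix $t\ge0$.

**Assumption A.1.** Each $X_i$ is nonempty, compact and convex, and $\phi_i:X_i\to\mathbb R$ is concave and upper semicontinuous. If $t>0$, then $X_i$ carries a $\nu_i$-self-concordant barrier $F_i$.

Put $\phi_i^t:=\phi_i-tF_i$, with $\phi_i^0:=\phi_i$, and $\mathcal L(x,y):=\sum_i\phi_i^t(x_i)+y^T(Ax-b)$. The dual function is

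$$
g(y;t):=\sum_{i=1}^Ng_i(y;t),\qquad g_i(y;t):=\max_{x_i\in X_i}\big\{\phi_i^t(x_i)+y^T(A_ix_i-b_i)\big\}.\tag{2}
$$

For $t>0$ this is the smoothed dual function of [19], and for $t=0$ it is the ordinary one. When a minimizer exists, we denote it by $y^*(t)$ and its value by $g^*(t)$.

**Assumption A.2.** We are given a nonempty compact convex set $Y\subset\mathbb R^m$, points $y^c\in\mathbb R^m$ and $x_i^c\in X_i$, factorizations $A_i=U_iC_i$ with $U_i\in\mathbb R^{m\times d}$, and numbers $c_i,R_i>0$ such that

$$
\|C_i(x_i-x_i^c)\|\le c_i\quad(x_i\in X_i),\qquad\|U_i^T(y-y^c)\|\le R_i\quad(y\in Y).
$$

Our task is to minimize $g(\cdot;t)$ over $Y$. We set $v_i:=c_iR_i$ and $V:=\sum_iv_i$.

**Remark 1 (Euclidean setting).** Suppose, as in [19], that all barriers $F_i$ are given. Let $F:=\sum_iF_i$, let $x^c$ be its minimizer, and put

$$
c_i:=(\nu_i+2\sqrt{\nu_i})\,\|A\nabla^2F(x^c)^{-1}A^T\|^{1/2}.
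$$

Then $\bar c_A:=\sum_ic_i$ is the constant used in the analysis of [19]. By [15, Theorem 4.2.6], $\|A_i(x_i-x_i^c)\|\le c_i$ on $X_i$.

Let $Y$ be the ball of radius $R$ about $y^c$, and let $d:=\max_i\operatorname{rank}A_i\le\max_in_i$. Take for $U_i$ an orthonormal basis of the range of $A_i$, padded with zero columns, and put $C_i:=U_i^TA_i$. Assumption A.2 then holds with $R_i=R$ and $V=\bar c_AR$.

We now normalize the components. For $z\in\mathbb R^d$, define

$$
\begin{aligned}
\mathcal L_i(x_i,z)&:=\phi_i^t(x_i)+(y^c)^T(A_ix_i-b_i)+R_iz^TC_i(x_i-x_i^c),\\
h_i(z)&:=v_i^{-1}\Big[\max_{x_i\in X_i}\mathcal L_i(x_i,z)-g_i(y^c;t)\Big].
\end{aligned}
$$

The function $h_i$ is convex and 1-Lipschitz, with $h_i(0)=0$. Computing one of its values means solving one *primal subproblem*. In the Euclidean setting this is the problem in (2) at the multiplier $y^c+RU_iz$.

With $a:=Ax^c-b$ and $p_i(y):=U_i^T(y-y^c)/R_i$, we have $\|p_i(y)\|\le1$ on $Y$ and

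$$
\begin{aligned}
\mathcal L(x,y)&=a^T(y-y^c)+\sum_i\mathcal L_i(x_i,p_i(y)),\\
g(y;t)&=g(y^c;t)+a^T(y-y^c)+\sum_iv_ih_i(p_i(y)).
\end{aligned}\tag{3}
$$

## 3 Smoothing via log-concave densities

In this section we fix one component and drop its index. Let

$$
f(z):=\max\{h(z),\,2\|z\|-3\}.
$$

This function is convex and 2-Lipschitz. It equals $h$ on the unit ball and satisfies $2\|z\|-3\le f(z)\le2\|z\|$.

For $\|s\|<2$ and $\mu>0$, let $\pi_{s,\mu}$ be the probability density proportional to $\exp((s^Tz-f(z))/\mu)$. We denote its mean by $\bar z(s,\mu)$ and its covariance matrix by $\Sigma(s,\mu)$.

We use two published facts.

- A centered real log-concave random variable $Z$ satisfies $\mathbb EZ^3\le2(\mathbb EZ^2)^{3/2}$ [1, Lemma 2].
- If $Z$ has a log-concave density $\pi$ on $\mathbb R^n$, then $\operatorname{Var}(\ln\pi(Z))\le n$. This is due to Nguyen and to Wang; see [7].

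The first lemma describes how the moments respond to a change of the parameters.

**Lemma 1.** *Let $\|s\|<2$, $\mu\ge\mu_+>0$ and $s_+=s+\mu_+\xi$. Let $\bar z,\Sigma$ be the moments at $(s,\mu)$. Suppose that*

$$
\sqrt{d+1}\,(\mu/\mu_+-1)\le\gamma,\qquad\|\xi\|_\Sigma+\gamma\le\lambda<1.
$$

*Then $\|s_+\|<2$, and the moments $\bar z_+,\Sigma_+$ at $(s_+,\mu_+)$ satisfy*

$$
(1-\lambda)^2\Sigma\preceq\Sigma_+\preceq(1-\lambda)^{-2}\Sigma,\qquad
\|\bar z_+-\bar z-\Sigma\xi\|_{\Sigma^{-1}}\le\gamma+\frac{\lambda^2}{1-\lambda}.\tag{4}
$$

*Proof.* Put $\Lambda(\vartheta):=\ln\int_{\operatorname{epi}f}e^{\vartheta^T\zeta}d\zeta$ for $\vartheta\in\mathbb R^{d+1}$. The epigraph lies between two translates of the cone $\{(z,\tau):\tau\ge2\|z\|\}$. Hence the domain of $\Lambda$ is the open cone of the vectors $(s,-1)/\mu$ with $\|s\|<2$ and $\mu>0$. By Fatou's lemma, $\Lambda$ is closed.

The first three derivatives of $\Lambda$ are the mean, the covariance and the third central moment of the density $e^{\vartheta^T\zeta-\Lambda(\vartheta)}$ on $\operatorname{epi}f$. The two facts above show that $\Lambda$ is self-concordant and that $\|\vartheta\|_H^2\le d+1$, where $H:=\nabla^2\Lambda(\vartheta)$.

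Take $\vartheta=(s,-1)/\mu$. The first $d$ coordinates then have the density $\pi_{s,\mu}$, so $\Sigma$ is the leading block of $H$. For $\vartheta_+=(s_+,-1)/\mu_+$ we have

$$
\vartheta_+-\vartheta=(\mu/\mu_+-1)\vartheta+(\xi,0),\qquad\|\vartheta_+-\vartheta\|_H\le\lambda.
$$

By [15, Theorems 4.1.5 and 4.1.6], $\vartheta_+$ lies in the domain. Moreover, for $\tau\in[0,1]$ the Hessian at $\vartheta+\tau(\vartheta_+-\vartheta)$ lies between $(1-\tau\lambda)^2H$ and $(1-\tau\lambda)^{-2}H$. This proves the first part of (4). Integration over $\tau$ gives

$$
\|\nabla\Lambda(\vartheta_+)-\nabla\Lambda(\vartheta)-H(\xi,0)\|_{H^{-1}}\le\gamma+\lambda^2/(1-\lambda).
$$

The $\Sigma^{-1}$-norm of the first $d$ coordinates of a vector is at most the $H^{-1}$-norm of the whole vector. The second part follows. ∎

Next we show that $s$ is an approximate subgradient of $f$ at all points near the mean.

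**Lemma 2.** *If $\|z-\bar z(s,\mu)\|_{\Sigma(s,\mu)^{-1}}\le1/2$, then*

$$
f(z)-s^Tz\le f(z')-s^Tz'+3d\mu\qquad\text{for all }z'\in\mathbb R^d.
$$

*In particular, $\|z\|\le3$ if $s=0$ and $d\mu\le1$.*

*Proof.* Let $f_s(z):=f(z)-s^Tz$ and $Z\sim\pi_{s,\mu}$. Convexity and integration by parts give

$$
f_s(\bar z)-f_s(z')\le\mathbb E\big[\nabla f_s(Z)^T(Z-z')\big]=d\mu.\tag{5}
$$

The self-concordant function $\xi\mapsto\Lambda(\vartheta+(\xi,0))-\xi^Tz$ has Newton decrement at most $1/2$ at the origin. By [15, Theorems 4.1.11 and 4.1.13], it has a minimizer $\xi$ with $\|\xi\|_\Sigma\le1$. Thus $z=\bar z(s+\mu\xi,\mu)$.

Applying (5) at $s+\mu\xi$, with the comparison point $\bar z=\bar z(s,\mu)$, we get

$$
f_s(z)\le f_s(\bar z)+\mu\xi^T(z-\bar z)+d\mu\le f_s(\bar z)+\mu/2+d\mu.
$$

Adding (5) proves the first claim. For the second, take $z'=0$ and use $f(z)\ge2\|z\|-3$. ∎

The algorithm needs the moments only to constant accuracy. A pair $(\hat z,S)$, with $S$ symmetric and positive definite, is an *$\epsilon$-estimate at $(s,\mu)$* if

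$$
\|\hat z-\bar z\|_{\Sigma^{-1}}\le\epsilon,\qquad(1-\epsilon)S^2\preceq\Sigma\preceq(1+\epsilon)S^2.
$$

We fix $\eta:=1/100$. A *refinement* is the computation of an $\eta/4$-estimate from a $0.1$-estimate at the same parameters.

**Lemma 3.**

- *(a) Let $\epsilon,L\le0.02$. After successive changes as in Lemma 1 whose values of $\lambda$ sum to at most $L$, an $\epsilon$-estimate is still an $(\epsilon+3L)$-estimate.*
- *(b) A refinement can be performed with failure probability at most $\delta$ from $\mathrm{poly}(d,\ln(1/\delta))$ values of $f$. It can also be performed deterministically from a number of values that depends only on $d$.*
- *(c) If $1/2\le d\mu\le1$, an $\eta/4$-estimate at $(0,\mu)$ can be found by $O(\sqrt d\ln(2d))$ refinements.*

*Proof.* (a) By (4), any two of the covariance matrices agree within a factor $(1-L)^{-2}$. Each change moves the mean by at most $\lambda/(1-\lambda)$ in the current norm. The final error in the mean is therefore at most $\epsilon/(1-L)+L/(1-L)^2\le\epsilon+3L$. For the covariance, note that $(1+\epsilon)(1-L)^{-2}\le1+\epsilon+3L$ and $(1-\epsilon)(1-L)^2\ge1-\epsilon-3L$.

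(b) In the coordinates $S^{-1}(z-\hat z)$, the covariance lies between $0.9I$ and $1.1I$. For such a log-concave density, hit-and-run reaches total variation distance $\delta'$ with $\mathrm{poly}(d,\ln(K/\delta'))$ evaluations of the unnormalized density, provided that the starting density is at most $K$ times the target [10].

An isotropic log-concave density is at least $2^{-8d}$ within distance $1/9$ of its mean [11, Theorem 5.14]. We may therefore start from the uniform distribution on the ball of radius $0.01$ about the origin, with $\ln K=O(d\ln(2d))$. Log-concave distributions have exponential tails, so the empirical moments of $\mathrm{poly}(d,\ln(1/\delta))$ independent samples are accurate enough. We take $\delta'$ equal to $\delta/2$ divided by the number of samples.

For the deterministic claim, observe that these densities have convex superlevel sets. They also have a common bound $K_de^{-\|z\|/K_d}$, with $K_d$ depending only on $d$; see [11, Section 5]. Riemann sums for their moments of order at most two thus converge uniformly over the class. One finite grid, depending only on $d$, suffices.

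(c) At $\mu'=1000$, the density $\pi_{0,\mu'}$ is within a factor $e^{0.003}$ of the density proportional to $e^{-2\|z\|/\mu'}$. The latter is centered and has covariance $\frac14(d+1)\mu'^2I$. This supplies an $\eta$-estimate at $(0,\mu')$. Now decrease $\mu'$ to $\mu$ by changes with $\xi=0$ and $\lambda=\gamma=\eta$, and refine after each change. ∎

## 4 Path-following trust-region method

We first analyze a single step. Then we state the algorithm and estimate its rate and its cost.

### 4.1 The path-following scheme

The parameters are

$$
k_0:=30000\sqrt d,\qquad\theta_k:=\frac6{k+k_0},\qquad\mu_k:=(3600\,\theta_k)^2,\qquad\gamma_k:=\tfrac12\sqrt d\,\theta_k.
$$

They satisfy $1/2\le d\mu_0\le1$ and $\gamma_k\le\eta^2$. With $n=k+k_0$ we have $\mu_{k-1}/\mu_k=n^2/(n-1)^2$ and $n^2(n-3)\le(n-1)^3$. Hence, for $k\ge1$,

$$
\sqrt{d+1}\,\Big(\frac{\mu_{k-1}}{\mu_k}-1\Big)\le\gamma_k,\qquad
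\Big(1-\frac{\theta_k}2\Big)\mu_{k-1}\le\Big(1-\frac{\theta_k}6\Big)\mu_k.\tag{6}
$$

A *state* consists of a point $y\in Y$ and, for each $i$, vectors $q_i,z_i,s_i,u_i\in\mathbb R^d$ and an estimate $(\hat z_i,S_i)$. Write $p_i:=p_i(y)$. One may view $(p_i,q_i)$ as the price and the allocation proposed by the coordinator, and $(z_i,s_i)$ as those held by the component. The vector $u_i$ is the last local step. The *residuals* are

$$
e_i:=p_i-z_i,\qquad e_i':=q_i-s_i.
$$

We call the state *admissible at index $k$* if the following conditions hold for all $i$.

- (I1) The point $y$ minimizes $a^Ty'+\sum_jv_jq_j^Tp_j(y')$ over $y'\in Y$.
- (I2) We have $\|s_i\|<2$, $\|u_i\|\le\sqrt2\,\eta$ and
$$
r_i:=\|z_i-\bar z_i(s_i,\mu_k)\|_{\Sigma_i(s_i,\mu_k)^{-1}}\le(2+\omega_i)\eta,\quad\text{where }\omega_i:=5\|u_i\|+2\gamma_k/\eta.
$$
- (I3) The pair $(\hat z_i,S_i)$ is an $\eta$-estimate at $(s_i,\mu_k)$, and $\|e_i\|\le10$.

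Consider a state that is admissible at index $k-1$, and abbreviate $\theta:=\theta_k$, $\mu:=\mu_k$ and $\gamma:=\gamma_k$. Define the centering corrections $w_i:=\omega_iS_i^{-1}(\hat z_i-z_i)$. Conditions (I2) and (I3) give $\omega_i\le0.1$ and

$$
\|w_i\|\le5\eta\,\omega_i\le\eta/2.\tag{7}
$$

The old vector $u_i$ is not needed any further, so from now on $u_i$ denotes the new one.

Let $\Pi_i$ be the orthogonal projector onto the span of the eigenvectors of $S_i$ with eigenvalues larger than $\sqrt\mu$. The coordinator solves the *master problem*

$$
\begin{aligned}
\min_{y'\in Y,\ u_i,\ \alpha_i}\quad&a^Ty'+\sum_iv_i\Big[(q_i-\theta e_i')^Tp_i(y')+\frac\mu2\|u_i\|^2+\mu\eta\|\alpha_i\|\Big]\\
\text{s.t.}\quad&p_i(y')=p_i-\theta e_i+S_i(w_i+u_i+\alpha_i),\\
&\|\Pi_iu_i\|\le\eta,\quad\Pi_i\alpha_i=0,\qquad i=1,\dots,N.
\end{aligned}\tag{8}
$$

This is a conic quadratic program when $Y$ is a ball or a polytope. It involves neither $\phi_i$ nor $X_i$.

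Let $(y_+,u_i,\alpha_i)$ be a solution. Let $\beta_i$ be the scaled multiplier of the constraint $\|\Pi_iu_i\|\le\eta$, as specified in Lemma 4. Dropping the index $i$, we update

$$
q_+:=q-\theta e'+\mu S^{-1}(u+\beta),\qquad z_+:=z+S(w+u),\qquad s_+:=s+\mu S^{-1}u.\tag{9}
$$

**Lemma 4.** *Problem (8) has a solution. There are vectors $\beta_i$ with*

$$
\Pi_i\beta_i=\beta_i,\qquad u_i^T\beta_i=\eta\|\beta_i\|,\qquad u_i^T\alpha_i=\eta\|\alpha_i\|\tag{10}
$$

*such that the new state satisfies (I1) and (I2) at index $k$. Lemma 1 applies to the change from $(s_i,\mu_{k-1})$ to $(s_{i+},\mu_k)$ with $\lambda_i:=1.01\|u_i\|+\gamma\le1.5\eta$.*

*Proof.* Take $y'=y$, $\alpha=0$ and $u=\theta S^{-1}e-w$. Then

$$
\|\Pi u\|\le10\theta/\sqrt\mu+\eta/2<\eta,
$$

so this point is feasible, and strictly so for the trust-region constraints. A solution exists because $Y$ is compact and the objective is coercive in the other variables.

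Eliminating $u$ and $\alpha$ produces the term $\mu\Psi\big(S^{-1}(p(y')-p+\theta e)-w\big)$. The convex function $\Psi$ is a sum of two parts. On the range of $\Pi$ it is $\frac12\|\cdot\|^2$ plus the indicator function of the ball of radius $\eta$. On the kernel of $\Pi$ it is the Huber function, that is, the infimal convolution of $\frac12\|\cdot\|^2$ and $\eta\|\cdot\|$.

At a solution we therefore have $\|(I-\Pi)u\|\le\eta$ and $u^T\alpha=\eta\|\alpha\|$. In particular, $\|u\|\le\sqrt2\,\eta$. Every subgradient of $\Psi$ at $u+\alpha$ has the form $u+\beta$ with $\beta$ as in (10). All terms are continuous at $y'=y\in Y$, so the subdifferential sum and chain rules apply. They provide subgradients for which the optimality condition is exactly (I1) for $(y_+,q_+)$.

Put $\xi:=S^{-1}u$, and let $\bar z,\Sigma$ be the moments at $(s,\mu_{k-1})$. By (I3),

$$
\|\xi\|_\Sigma\le1.01\|u\|,\qquad\|(S^2-\Sigma)\xi\|_{\Sigma^{-1}}\le1.01\eta\|u\|\le\eta\lambda.
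$$

Together with (6), this shows that Lemma 1 applies. Hence $\|s_+\|<2$. Next, (9) gives

$$
z_+-\bar z_+=(1-\omega)(z-\bar z)+\omega(\hat z-\bar z)+(S^2-\Sigma)\xi-(\bar z_+-\bar z-\Sigma\xi).
$$

The first two terms have total $\Sigma^{-1}$-norm at most $(1-\omega)(2+\omega)\eta+\omega\eta\le2\eta$. Using (4) and $\lambda\le1.5\eta$, we obtain

$$
r_+\le\frac{2\eta+\eta\lambda+\gamma+1.53\eta\lambda}{1-\lambda}
\le2\eta+1.02\,(4.53\eta\lambda+\gamma)\le2\eta+5\eta\|u\|+2\gamma.
$$

This is (I2) at index $k$. ∎

We measure the residuals of a component by

$$
D:=\|e\|+\|e'\|,\qquad Q:=e^Ts+e'^Tp,\qquad P:=6D-Q.
$$

Since $\|s\|<2$ and $\|p\|\le1$, we have $4D\le P\le8D$. The term $Q$ is included so that the cost of removing old residuals telescopes. The following estimate is the key to the analysis.

**Lemma 5.** *The step (8)–(9) satisfies*

$$
\sum_iv_i\Big[P_{i+}+\frac{\mu}{2\theta}\|u_i\|^2\Big]\le\sum_iv_i\Big[\Big(1-\frac\theta2\Big)P_i+\frac\mu{2\theta}\|w_i\|^2\Big].\tag{11}
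$$

*Proof.* Fix a component, and let $\Delta$ denote the change of a quantity during the step. By (8) and (9),

$$
e_+=(1-\theta)e+S\alpha,\qquad e'_+=(1-\theta)e'+\mu S^{-1}\beta.
$$

Put $J:=\|S\alpha\|+\|\mu S^{-1}\beta\|$. Since $\Pi\alpha=0$ and $\Pi\beta=\beta$, the choice of $\Pi$ gives $J\le\sqrt\mu\,(\|\alpha\|+\|\beta\|)$. We also have

$$
D_+\le(1-\theta)D+J,\qquad\|\Delta e\|+\|\Delta e'\|\le\theta D+J.\tag{12}
$$

We shall bound from both sides the quantity

$$
E:=(\Delta p+\theta e)^T(\Delta q+\theta e')=\mu\,(w+u+\alpha)^T(u+\beta).
$$

By (10) and $\alpha^T\beta=0$, we have $(u+\alpha)^T(u+\beta)=\|u\|^2+\eta\|\alpha\|+\eta\|\beta\|$. By (7), we have $w^T(u+\beta)\ge-\frac12(\|w\|^2+\|u\|^2+\eta\|\beta\|)$. Since $\eta\sqrt\mu/2=18\theta$, it follows that

$$
E\ge\frac\mu2\big(\|u\|^2-\|w\|^2\big)+18\theta J.\tag{13}
$$

On the other hand, $\Delta q+\theta e'=\Delta s+\mu S^{-1}\beta$. Therefore

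$$
E=\Delta p^T\Delta q+\theta\big[e'^T\Delta p+e^T\Delta s+\mu e^TS^{-1}\beta\big].
$$

The last term in the bracket is at most $10J$, by (I3). By (12), the other two satisfy

$$
e'^T\Delta p+e^T\Delta s=\Delta Q-\Delta e^Ts_+-\Delta e'^Tp_+\le\Delta Q+2\theta D+2J.
$$

Thus $-\Delta Q\le(\Delta p^T\Delta q-E)/\theta+2\theta D+12J$. Combining this with (12) and (13), we find

$$
\Delta P\le-4\theta D+18J+\frac{\Delta p^T\Delta q-E}\theta
\le-\frac\theta2P-\frac\mu{2\theta}\big(\|u\|^2-\|w\|^2\big)+\frac{\Delta p^T\Delta q}\theta.
$$

Finally, test (I1) for the old state at $y_+$ and for the new state at $y$. Adding the two inequalities gives $\sum_iv_i\Delta p_i^T\Delta q_i\le0$. Summation with the weights $v_i$ now proves (11). ∎

### 4.2 The algorithm

It remains to maintain (I3). Besides its *working* estimate at $(s_i,\mu_k)$, each component keeps a *reserve* estimate at $(0,\mu_k)$. Each estimate has a counter.

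**Algorithm 1** (*Path-following trust-region decomposition*).

**Initialization.**

1. Compute, in parallel, $\eta/4$-estimates at $(0,\mu_0)$. Use them as both working and reserve estimates, with zero counters.
2. Set $q_i=s_i=u_i=0$ and $z_i=\hat z_i$. Choose $y^0\in\arg\min_{y\in Y}a^Ty$.

**Iteration.** For $k=1,2,\dots$:

- *Step 1.* Solve (8), set $y^k:=y_+$ and apply (9).
- *Step 2.* For each $i$, add $\lambda_i$ to the working counter and $\gamma_k$ to the reserve counter.
- *Step 3.* In parallel, refine every estimate whose counter exceeds $\eta/8$, at its new parameters. Set that counter to zero.
- *Step 4.* For each $i$ with $\|e_i\|>10$, replace the working estimate by a copy of the reserve one, with zero counter. Then set $s_i:=0$ and $z_i:=\hat z_i$.

**End.**

When a primal point is required, each component computes

$$
x_i^k\in\arg\max_{x_i\in X_i}\big\{\phi_i^t(x_i)+(y^c)^TA_ix_i-R_i\|C_i(x_i-x_i^c)-c_iq_i\|\big\}.\tag{14}
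$$

This local problem has to be solved only once, at termination.

### 4.3 Convergence analysis

With deterministic refinements, the statements below hold surely. With randomized ones, we allow the $j$-th refinement of each component the failure probability $\delta/(2Nj^2)$. The statements then hold for all $k$ simultaneously, with probability at least $1-\delta$.

**Lemma 6.** *The state after iteration $k\ge0$ is admissible at index $k$. Initially $P_i\le24$, and Step 4 never increases $P_i$.*

*Proof.* Whenever we set $s_i=0$ and $z_i=\hat z_i$, we have $r_i\le\eta$, and Lemma 2 gives $\|e_i\|\le4$. This proves the claims about the initial state, in which $e_i'=0$.

Step 1 yields (I1) and (I2), by Lemma 4. By Lemma 3(a), all estimates are then $0.1$-estimates, so they can be refined. After Step 3, the changes undergone by any estimate since it was computed have a total $\lambda$ of at most $\eta/4$. This includes at most $\eta/8$ accumulated before a possible copying. Hence all estimates are $\eta$-estimates. Step 4 restores $\|e_i\|\le10$ and preserves the other conditions.

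In Step 4, the term $6\|e\|-e^Ts$ falls from at least 40 to at most 24. The residual $e'$ changes by at most 2, so the term $6\|e'\|-e'^Tp$ rises by at most 14. Thus $P$ does not increase. ∎

We can now prove the main result.

**Theorem 1.** *Let $t\ge0$, and let Assumptions A.1 and A.2 hold. For every $k\ge0$, Algorithm 1 satisfies*

$$
g(y^k;t)-\min_{y\in Y}g(y;t)\ \le\ g(y^k;t)-\min_{y\in Y}\mathcal L(x^k,y)\ \le\ \varepsilon_k:=\frac{C\,d\,V}{(k+k_0)^2},\tag{15}
$$

*where $C:=159\cdot21600^2$.*

*Proof.* Superscripts indicate the values after an iteration. Put

$$
\mathcal U_k:=\sum_iv_i\|u_i^k\|^2,\qquad\Phi_k:=\sum_iv_iP_i^k+\frac{\mu_k}{4\theta_k}\,\mathcal U_k.
$$

By (7), the corrections used in iteration $k$ satisfy

$$
\|w_i\|^2\le\big(\tfrac14\|u_i^{k-1}\|+10\gamma_{k-1}\big)^2\le\tfrac18\|u_i^{k-1}\|^2+52\,d\,\theta_k^2.
$$

The ratio $\mu_k/\theta_k$ decreases, and $1-\theta_k/2\ge1/4$. Lemmas 5 and 6 therefore give

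$$
\Phi_k+\frac{\mu_k}{4\theta_k}\,\mathcal U_k\le\Big(1-\frac{\theta_k}2\Big)\Phi_{k-1}+26\,d\mu_k\theta_kV.
$$

Dividing by $\mu_k$ and using (6), we obtain

$$
\frac{\Phi_k}{\mu_k}+\frac{\mathcal U_k}{4\theta_k}\le\Big(1-\frac{\theta_k}6\Big)\frac{\Phi_{k-1}}{\mu_{k-1}}+26\,d\,\theta_kV.\tag{16}
$$

Since $\Phi_0/\mu_0\le48dV$, induction shows that $\Phi_k\le156\,d\mu_kV$ for all $k$.

Now fix $k$ and define the local gaps

$$
G_i:=h_i(p_i)-q_i^Tp_i-\min_{\|z\|\le1}\{h_i(z)-q_i^Tz\}.
$$

On the unit ball we have $h_i=f_i$. Replacing $q_i$ by $s_i$ changes $G_i$ by at most $2\|e_i'\|$. Replacing $p_i$ by $z_i$ in $f_i(p_i)-s_i^Tp_i$ changes it by at most $4\|e_i\|$. Lemma 2 thus gives $G_i\le3d\mu_k+4D_i\le3d\mu_k+P_i$, and so

$$
\sum_iv_iG_i\le159\,d\mu_kV=\varepsilon_k.
$$

The point (14) maximizes $\min_{\|z\|\le1}\{\mathcal L_i(x_i,z)-v_iq_i^Tz\}$ over $X_i$. By the minimax theorem, the maximal value equals $g_i(y^c;t)+v_i[h_i(p_i)-q_i^Tp_i-G_i]$. For $y\in Y$, we take $z=p_i(y)$, sum over $i$ and use (3). This yields

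$$
\mathcal L(x^k,y)\ge g(y^k;t)+\Big[a^T(y-y^k)+\sum_iv_iq_i^T(p_i(y)-p_i)\Big]-\varepsilon_k.
$$

The bracket is nonnegative by (I1), which proves the second inequality in (15). The first follows from $\mathcal L(x^k,y)\le g(y;t)$. ∎

**Corollary 1.** *In the setting of Remark 1, let $t\ge0$ and $\|y^c-y^*(t)\|\le R$. Then*

$$
g(y^k;t)-g^*(t)\le\frac{C\,d\,\bar c_A\,R}{(k+1)^2}.\tag{17}
$$

*Suppose in addition that $t=0$, $y^c=0$, $g^*(0)=\phi^*$ and $\|y^*(0)\|\le R/2$. Then*

$$
|\phi(x^k)-\phi^*|\le\varepsilon_k,\qquad\|Ax^k-b\|\le2\varepsilon_k/R.
$$

*Proof.* Estimate (17) follows from (15) with $V=\bar c_AR$. Under the additional assumptions, (15) and the inequality $\mathcal L(x^k,y^*(0))\le\phi^*$ give

$$
R\|Ax^k-b\|-\varepsilon_k\le\phi(x^k)-\phi^*\le\tfrac R2\|Ax^k-b\|.
$$

Both claims follow. ∎

**Remark 2 (Comparison with (1)).** The center $y^c$ plays the role of the starting point in (1). Up to the absolute constant, the factor $\bar c_AR/t$ has been replaced by $d$. We may therefore take $t=0$, and $O(\sqrt{d\,\bar c_AR/\varepsilon})$ iterations solve (SepCP) itself to accuracy $\varepsilon$. This does not contradict [17], since (8) uses the coupling data directly and (17) depends on $d$.

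### 4.4 The number of primal subproblems

We may assume that $v_i\ge V/(2N)$ for all $i$. Indeed, we can enlarge the numbers $c_i$ so that each $v_i$ becomes $\max\{v_i,V/N\}$, and this at most doubles $V$.

**Theorem 2.** *Under this normalization, each component performs at most two refinements per iteration. The first $k\ge1$ iterations contain $O(N\sqrt d\,\ln(k+1))$ refinements in total. Including the initialization, the number of primal subproblems is therefore at most:*

- *$N\,\mathrm{poly}(d,\ln(Nk/\delta))$ with randomized refinements;*
- *$O(N\ln(k+1))$ with deterministic refinements, for fixed $d$.*

*Proof.* The first claim is clear from Step 3. Let $\Theta:=\sum_{j=1}^k\theta_j\le6\ln(k+1)$. Summing (16) gives $\sum_{j=1}^k\mathcal U_j/\theta_j\le4dV(48+26\Theta)$. By the Cauchy–Schwarz inequality,

$$
\sum_{j=1}^k\sum_i\|u_i^j\|\le\frac{2N}V\sum_{j=1}^k\sqrt{V\mathcal U_j}
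\le\frac{2N}{\sqrt V}\Big(\Theta\sum_{j=1}^k\frac{\mathcal U_j}{\theta_j}\Big)^{1/2}=O\big(N\sqrt d\,(1+\Theta)\big).
$$

Moreover, $\sum_{j=1}^k\gamma_j=\sqrt d\,\Theta/2$. The total amount added to all counters is thus $O(N\sqrt d\,(1+\Theta))$, and each refinement removes more than $\eta/8$ of it. The remaining claims follow from Lemma 3(b) and (c). ∎

## 5 A lower complexity bound

We now show that the factor $d/k^2$ in Theorem 1 is essentially the best possible. We take $t=0$.

A *$(k,\ell)$-method* knows $A$, $b$ and the data of Assumption A.2, and it works in $k$ rounds. In one round, each component makes up to $\ell$ adaptive calls. A call at $z$ returns the value and a solution of $\max_{x_i\in X_i}\{\phi_i(x_i)+z^Tx_i\}$. All information is shared between rounds. At the end, the method outputs a point $\hat y\in Y$. Randomization and unlimited computation are allowed.

The proof hides a chain that can be uncovered only one link per round, in the spirit of Nemirovski [14]. The links are distributed among the components by hashing, as in the count-min sketch [3].

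**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let $k,\ell\ge2$ and $C_1\ln(k\ell)\le d\le k$. For every $(k,\ell)$-method there is an instance satisfying A.1 and A.2, with $n_i\le d$ and with $Y$ a unit simplex, on which*

$$
g(\hat y;0)-\min_{y\in Y}g(y;0)\ge\frac{d\,V}{C_1k^2\ln(k\ell)}
$$

*holds with probability at least $1/2$.*

*Proof.* **The instance.** Let $\Omega:=\{1,\dots,M\}$ with $M:=(k\ell)^{C_0}$, where $C_0$ is a large absolute integer. Choose unit vectors $\psi(1),\dots,\psi(M)\in\mathbb R^{d_0}$ with pairwise inner products at most $1/18$. By Hoeffding's inequality, normalized random sign vectors achieve this with $d_0=O(\ln M)$.

Put $T:=k+1$ and $G:=\lfloor d/(2d_0+1)\rfloor$. We have $G\ge1$ if $C_1$ is large. Let $W$ be a multiple of $G$ in $[36T,37T]$, and let $B:=\lceil6W\ln M\rceil$.

Choose maps $H_1,\dots,H_B:\Omega\to\{1,\dots,W\}$ such that any two distinct symbols have the same image under at most $2B/W$ of them. Such maps exist: for random maps, Chernoff's bound shows that a given pair fails with probability at most $e^{-B/(3W)}\le M^{-2}$.

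The rows of $A$ are indexed by the words $\sigma=(\sigma_1,\dots,\sigma_T)\in\Omega^T$, with the convention $\sigma_0:=1$. Let $Y$ be the unit simplex. Split $\{1,\dots,W\}$ into groups of size $G$. There is one component $i=(j,\rho,\Gamma)$ for each *level* $1\le j\le T$, each $1\le\rho\le B$ and each group $\Gamma$. Thus $N=TBW/G$.

The matrix $A_i$ is defined by $A_i^Ty=(z_w)_{w\in\Gamma}$, where

$$
z_w=(\tau_w,\zeta_w,\zeta_w'):=\sum_{\sigma:\,H_\rho(\sigma_{j-1})=w}y_\sigma\,\big(1,\psi(\sigma_{j-1}),\psi(\sigma_j)\big).
$$

Draw a hidden word $\sigma^*$ uniformly at random. For a general vector $z=(\tau_w,\zeta_w,\zeta'_w)_{w\in\Gamma}$, let

$$
\chi(z):=\max\Big\{0,\ \max_{w\in\Gamma}\big(\|\zeta_w\|+\|\zeta_w'\|-2\tau_w\big)\Big\}.
$$

If $\Gamma$ contains $w^*:=H_\rho(\sigma^*_{j-1})$, let also

$$
L_{j\rho}(z):=3\psi(\sigma^*_{j-1})^T\zeta_{w^*}-\psi(\sigma_j^*)^T\zeta_{w^*}'-2\tau_{w^*}.
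$$

Let $X_i$ be the compact convex set whose support function is $\max\{\chi,L_{j\rho}\}$ in this case and $\chi$ otherwise. Put $\phi_i=0$ and $b_i=0$. Assumption A.2 holds with $x^c=0$, $y^c=0$, $U_i=A_i$ and $C_i=I$ (padded with zeros), $c_i=4$ and $R_i=2$. Hence $V=8TBW/G$.

We fix the solutions returned by the calls as follows. Whenever the support function equals $\chi(z)$, the call returns a fixed subgradient of $\chi$ at $z$, which is a valid maximizer. Otherwise it returns the gradient of $L_{j\rho}$, and we say that the call is *revealing*.

**The gap.** The function $g(\cdot;0)$ is nonnegative and vanishes at the vertex $\sigma^*$. It also dominates the linear function of $y$ obtained by summing all $L_{j\rho}(A_i^Ty)$. We evaluate this sum at a vertex $\sigma\ne\sigma^*$.

- A level $j$ with $\sigma_{j-1}=\sigma^*_{j-1}$ contributes $B\,(1-\psi(\sigma_j^*)^T\psi(\sigma_j))\ge0$. At the first index where the two words differ, this is at least $17B/18$.
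- At any other level, at most $2B/W$ terms are nonzero, and each is at least $-6$.

The sum is therefore at least $B(17/18-12T/W)\ge B/2$. It is zero at $\sigma^*$, so linearity gives

$$
g(y;0)\ge\tfrac B2\,(1-y_{\sigma^*})\qquad(y\in Y).\tag{18}
$$

**The information.** A revealing call at level $j$ requires $3\psi(\sigma^*_{j-1})^T\zeta_w>\|\zeta_w\|$ for some $w\in\Gamma$. Suppose that $n\ge1$ symbols satisfy this inequality for a given $\zeta_w$. The sum of their vectors has norm larger than $n/3$, while its squared norm is at most $n+n^2/18$. Hence $n<18$. A call chosen independently of a uniformly distributed $\sigma^*_{j-1}$ is thus revealing with probability at most $18G/M$.

Consider a modified run in which, during round $r$, all components at levels $j>r$ answer according to $\chi$. If the answers become inconsistent, the method is continued in any fixed way. By induction, the history of this run after round $r$ depends only on $\sigma_1^*,\dots,\sigma_r^*$ and on the random seed.

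A call made in round $r$ at a level $j>r$ is therefore independent of $\sigma^*_{j-1}$. The true run coincides with the modified one unless one of these calls is revealing. For large $C_0$, this event has probability at most

$$
18GNk\ell/M=18\,TBWk\ell/M\le1/4.
$$

The output of the modified run is independent of $\sigma_T^*$, and at most one of its coordinates exceeds $1/2$. It thus satisfies $\hat y_{\sigma^*}>1/2$ with probability at most $1/M\le1/4$.

By (18), with probability at least $1/2$ the true output has error at least $B/4=GV/(32TW)$. By averaging, the same holds for some fixed $\sigma^*$. Since $G\ge d/(4d_0+2)$ and $TW=O(k^2)$, the theorem follows. ∎

**Remark 3.** On these instances, $k$ iterations of Algorithm 1 with randomized refinements form a $(k+1,\ell)$-method with $\ell=k^{O(1)}$. Theorems 1 and 3 then differ by a factor $O(\ln k)$. Minimization over a simplex of multipliers is the dual of max-min resource sharing. Theorem 3 makes no claim about the special case in which $Y$ is a Euclidean ball.

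## 6 Concluding remarks

We have shown that nonsmooth separable convex programs can be solved by decomposition at the rate $O(dV/k^2)$. The estimate is global and uniform in the barrier parameter. It depends on the numbers of components and coupling constraints only through $V$. For general sets of multipliers it is optimal up to a logarithm, in the range of $d$ covered by Theorem 3.

The result is a complexity bound: the constants have not been optimized, and we report no numerical tests. It remains open whether the exponent can be improved further for a Euclidean ball, and whether the rate survives when all components must use one common multiplier.
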